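# Exact Conditions for Robust Stochastic Stability in History-Dependent Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic stability predicts where noisy learning settles when payoffs are fixed. When payoffs react to past play, coupling arguments give a sufficient condition for the stability of the all-ones profile in a binary-action game. This paper gives a necessary and sufficient condition for any finite action sets and any target set, under asynchronous log-linear learning. We suppose that the payoffs at each step may be drawn, in any history-dependent way, from a prescribed set that depends on the current action profile. From these sets we construct a function $V$ and prove that it is the exact exponential rate of the worst-case long-run probability of each profile. A set is therefore stochastically stable in all such games if and only if it contains the zeros of $V$. When the payoff sets are finite rational lists, $V$ is computable in time polynomial in the number of profiles and the input length. As an application, we find the exact stability threshold in a social distancing model with free riding.

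## I. Introduction

Collective behavior often changes the incentives that produced it. Precautions against a disease lower its prevalence, and a lower prevalence weakens the case for precautions. An analyst seldom knows such feedback precisely, but may know the range in which payoffs lie. It is then natural to ask which long-run predictions hold for every feedback law within that range.

For fixed payoffs, resistance trees identify the stochastically stable states [3], and log-linear learning in a potential game selects the potential maximizers [4]. Collins, Hines, Barboza and Brown [1] extended the second result to history-dependent payoffs. They showed that the profile $\vec 1$ of a binary-action game is stochastically stable if the game is *aligned* with a potential game whose unique maximizer is $\vec 1$. Collins, Xu and Brown [2] extended the underlying coupling to other learning rules and reference games, with the same hypothesis for stochastic stability. Earlier, Okada and Tercieux [5] used stochastic ordering to select local potential maximizers in static games under supermodularity assumptions. These conditions are sufficient only, and they rely on an order on the actions. Particular adversaries in graphical coordination games are analyzed in [6].

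At a fixed noise level, our model is an imprecise Markov chain [7]. In that setting, worst-case time averages can be found from homogeneous chains, while worst-case probabilities at a single late time can be larger [8], [9]. Stochastic stability in the sense of [1] concerns the latter quantity.

In this paper we determine its exact small-noise exponent. This yields the smallest set that is stochastically stable under every admissible feedback law. We assume no potential, no order on the actions and no bound on the payoffs. For a single target profile the condition reduces to a uniform resistance-tree test, which alignment implies. For larger targets the corresponding test is insufficient, because the environment can hold play at one profile and release it at a chosen moment. Our main structural result is that the environment needs only one time scale for each profile it steers play into. This also leads to an algorithm for finitely listed payoffs that is polynomial in the number of profiles and the input length. Throughout, necessity refers to the whole class of feedback laws; for one particular law our condition is sufficient.

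## II. Model

### A. Game Formulation

The agents are $N=\{1,\dots,n\}$, and agent $i$ has a finite action set $A_i$. Let $A=\prod_i A_i$ and $m=|A|\ge2$. A *history-dependent game* $g$ assigns utilities $U_i^\alpha:A\to\mathbb R$ to every finite history $\alpha$ of profiles. If $\alpha$ ends at $x$, the next revision depends only on the *table*
$$u=(u_i(b))_{i\in N,\,b\in A_i},\qquad u_i(b)=U_i^\alpha(b,x_{-i}).$$
With binary actions, we call $u_i(1)-u_i(0)$ the *advantage* of agent $i$.

**Definition 1.** An *envelope* is a family $K=(K_x)_{x\in A}$ of nonempty sets of tables. A game is *compatible* with $K$ if, for each $x$, its table lies in $K_x$ at every history ending at $x$. A *selection* $\sigma\in\prod_xK_x$ is the compatible game that always uses the table $\sigma_x$ at $x$.

The sets $K_x$ need not be closed, convex or bounded. Every game generates an envelope, namely the sets of tables that it uses.

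### B. Learning in Games

Under log-linear learning at temperature $\tau>0$, one uniformly chosen agent $i$ revises at each step. She picks $b$ with probability proportional to $e^{u_i(b)/\tau}$. Let $s(t)$ be the profile at time $t$, with $s(0)\sim\pi$. A set $S\subseteq A$ is *stochastically stable* in $g$ if
$$\lim_{\tau\to0}\ \liminf_{t\to\infty}\Pr(s(t)\in S)=1\quad\text{for every }\pi .$$
For a singleton this is the strict stochastic stability of [1], with the waiting time allowed to depend on $\tau$. That dependence is already needed in static games with two strict equilibria.

If $y$ differs from $x$ in coordinate $i$ only, define the *resistance* $r_u(x,y)=\max_bu_i(b)-u_i(y_i)$. For all other $y\ne x$, set $r_u(x,y)=\infty$. With $\kappa=1/(n\max_i|A_i|)$, the transition probabilities under table $u$ satisfy
$$\kappa e^{-r_u(x,y)/\tau}\le p_u(x,y)\le e^{-r_u(x,y)/\tau}\qquad(y\neq x).\tag{1}$$
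A selection $\sigma$ has resistances $r_\sigma(x,y)=r_{\sigma_x}(x,y)$. It induces an irreducible aperiodic chain $P_\sigma$ with stationary distribution $\mu_\sigma$.

An *$x$-tree* is a spanning tree on $A$ with all edges directed toward $x$. Let $r\ge0$ be resistances whose finite edges form a strongly connected graph. Write $\Gamma_r(x)$ for the least total resistance of an $x$-tree, and let
$$\Phi_r(x)=\Gamma_r(x)-\min_v\Gamma_r(v).$$
For $r=r_\sigma$ we write $\Gamma_\sigma$ and $\Phi_\sigma$. If $r$ and $r'$ have the same finite edges and $0\le r-r'\le\eta$ on them, then
$$|\Phi_r(x)-\Phi_{r'}(x)|\le(m-1)\eta,\tag{2}$$
because every tree has $m-1$ edges.

## III. Main Contribution

Fix an envelope $K$. We construct $V$ in three steps.

First, take a selection $\sigma$, a profile $y$ and a number $\lambda\ge0$. Give each $v\ne y$ a shortcut to $y$ by replacing $r_\sigma(v,y)$ with $\min\{r_\sigma(v,y),\lambda\}$. Let $\Phi_\sigma^{y,\lambda}$ be the function $\Phi$ for these modified resistances, and put
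$$G_\lambda(y,x)=\inf_\sigma\Phi^{y,\lambda}_\sigma(x),\qquad G_\infty(x)=\inf_\sigma\Phi_\sigma(x).$$
Informally, $G_\lambda(y,x)$ is the cost of occupying $x$ over a period of length $e^{\lambda/\tau}$ that starts at $y$. It is continuous in $\lambda$ by (2), and $G_0(x,x)=0$.

Second, fix any selection $\sigma^0$, and let $L$ be $n$ times its largest finite resistance. The *holding scale* of $x$ is
$$H(x)=\max\{\lambda\in[0,L]:G_\lambda(x,x)=0\}.$$
Its role resembles that of Ellison's radius [12].

Third, give each ordered pair $(v,v')$ the length $G_{H(v')}(v,v')$. Let $d(y,x)$ be the shortest-path distance from $y$ to $x$, with $d(x,x)=0$.

**Definition 2.** The *robust potential* of $K$ is $V(x)=\max_{y\in A}d(y,x)$.

**Theorem 1.** *Let $K$ be any envelope. For every $x\in A$ and every $\pi$,*
$$\lim_{\tau\to0}\,-\tau\ln\ \sup_{g}\ \limsup_{t\to\infty}\Pr(s(t)=x)=V(x),$$
*where $g$ ranges over the compatible games. A set $S$ is stochastically stable in every compatible game if and only if $S\supseteq\{x:V(x)=0\}$.*

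In particular, $V$ does not depend on $\sigma^0$. The theorem rests on the following estimates, which are proved in Section V.

**Lemma 1.** *There are constants $c_1,c_2>0$, depending only on the numbers of agents and actions, with the following properties.*

1. *For every compatible game, all $\pi,\tau,x$, and all $t\ge8e^{L/\tau}$,*
$$\Pr(s(t)=x)\le c_2(1+L/\tau)^{m-1}e^{-V(x)/\tau}.$$
2. *There is one compatible game $g^*$, whose table depends only on the time and the current profile, such that for all $\pi,\tau,x$,*
$$\limsup_{t\to\infty}\Pr(s(t)=x)\ge c_1e^{-V(x)/\tau}.$$

*Proof of Theorem 1.* The two bounds give the limit. If $V>0$ outside $S$, summing the first bound over $x\notin S$ shows that $S$ is stochastically stable in every compatible game. If $V(x)=0$ for some $x\notin S$, then in $g^*$ we have $\liminf_t\Pr(s(t)\in S)\le1-c_1$ at every temperature. ∎

For a single profile $z$ the condition simplifies. Define its *margin*
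$$\Delta(z)=\inf_\sigma\ \min_{x\ne z}\,[\Gamma_\sigma(x)-\Gamma_\sigma(z)].$$

**Theorem 2.** *For every envelope and every $z\in A$, we have $\min_{x\ne z}V(x)=\max\{\Delta(z),0\}$. Hence $z$ is stochastically stable in every compatible game if and only if $\Delta(z)>0$.*

This contains the main theorem of [1]. Suppose a binary game is aligned with a potential game $\hat g$ whose potential $\hat\phi$ has unique maximizer $\vec1$. Alignment implies that each advantage at a history ending at $x$ is at least the same agent's advantage in $\hat g$ at every $a\le x$. Every selection $\sigma$ of the generated envelope inherits this property.

Now couple $\sigma$ and $\hat g$ monotonically, as in [1]. Start them at the same profile, and let them share the revising agent and the uniform random number that decides her action. The chain of $\sigma$ stays above that of $\hat g$, whose stationary distribution is proportional to $e^{\hat\phi/\tau}$. So $\mu_\sigma$ gives $\vec1$ at least as much mass as that distribution does. Letting $\tau\to0$ and using Lemma 2 below gives
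$$\Delta(\vec1)\ge\hat\phi(\vec1)-\max_{a\ne\vec1}\hat\phi(a)>0.$$

Even with two tables per profile there are $2^m$ selections. They need not be enumerated.

**Theorem 3.** *Suppose that either (a) each $K_x$ is a finite list of rational tables, or (b) actions are binary and each $K_x$ is specified by a closed bounded interval with rational endpoints for each agent's advantage. Then $V$ can be computed exactly in time polynomial in $m$ and the input length.*

*If actions are binary and each $K_x$ is specified only by rational lower bounds on the advantages, then one can decide within such a time bound whether $\vec1$ is stochastically stable in every compatible game.*

Here $m$ counts profiles, so the running time need not be polynomial in the number of agents. Theorems 2 and 3 are proved in Section VI.

## IV. Two Social Distancing Examples

Our first example adds free riding to the coordination payoffs of [1], on a complete graph with $n\ge2$ agents. Action $1$ is the safe convention. When $k$ others play $1$, the advantage of agent $i$ is
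$$k(q+I_i)-(n-1-k)-F\,\mathbf 1(k=n-1).$$
Here $q\in(0,1]$, and $F\ge0$ is the gain from being the only agent who takes no precautions. The perceived prevalence $I_i$ is any function of the history with values in $[\underline I,\overline I]\subseteq[0,1]$.

**Proposition 1.** *Let $\omega=q+\underline I$. The profile $\vec1$ is stochastically stable for all such prevalence functions if and only if*
$$F<\min\Big\{(n-1)\omega,\ \tbinom n2(\omega-1)\Big\}.$$

*Proof.* Let $b_k$ be the advantage when $I_i=\underline I$ and $k$ others play $1$. Fix a selection $\sigma$, and let $\nu_k$ be the stationary probability that exactly $k$ agents play $1$. The stationary flows in the two directions between levels $k$ and $k+1$ are equal. By (1),
$$\kappa e^{-\max\{-b_k,0\}/\tau}\nu_k\le ne^{-\max\{b_k,0\}/\tau}\nu_{k+1}.$$
Thus $\nu_k\le(n/\kappa)e^{-b_k/\tau}\nu_{k+1}$. If $x$ has $j$ ones, Lemma 2 then gives
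$$\Gamma_\sigma(x)-\Gamma_\sigma(\vec1)\ge\sum_{k=j}^{n-1}b_k.$$
Equality holds when $I_i\equiv\underline I$, since that game has potential $\sum_{k<j}b_k$. The displayed sum is concave in $j\in\{0,\dots,n-1\}$, so its minimum is at an endpoint. Hence $\Delta(\vec1)=\min\{(n-1)\omega,\binom n2(\omega-1)\}-F$, and Theorem 2 applies. ∎

For instance, take $n=4$, $q=1$, $[\underline I,\overline I]=[0.8,0.9]$ and $F=4.4$. Then $\Delta(\vec1)=0.4$, yet no game in this family is aligned. The advantages for $k=0,1,2,3$ are at most $-3,\,-0.1,\,2.8,\,1.3$. Alignment would bound the increments of $\hat\phi$ along an increasing path from $\vec0$ to $\vec1$ by $-3,\,-0.1,\,1.3,\,1.3$. Their sum is negative, so $\vec1$ could not maximize $\hat\phi$.

Our second example shows that testing selections is not enough for targets with several profiles. Two agents have binary actions. The moves
$$11\to01\to00\to10\to11$$
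have resistances $c,1,2,0$ respectively, and the four reverse moves have resistance $7$. These values are realized by giving the current action utility $0$ and the other action utility equal to minus the resistance. The environment chooses only $c\in[0,3]$, which represents the enforcement of a distancing rule.

**Proposition 2.** *In this envelope, $\Phi_\sigma\ge1$ outside $S=\{11,00\}$ for every selection $\sigma$. Nevertheless, $S$ is not stochastically stable in some compatible game.*

*Proof.* The trees that use only forward moves are optimal. So $\Gamma_\sigma$ equals $3,\ c+2,\ c+1,\ c+3$ at $11,01,00,10$ respectively, which proves the first claim. Taking $c=3$ gives $G_\infty(11)=0$.

Now take $c=0$ and add shortcuts to $11$ of resistance $1$. The $01$-tree with edges $11\to01$, $10\to11$ and $00\to11$ costs $1$. Every tree costs at least $1$, because it has an edge leaving $01$ or $00$. Thus $G_1(11,01)=0$. By (5) below, $V(01)=0$, and Theorem 1 applies. ∎

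In words, strict enforcement gathers play at $11$. Lifting it sends play to $01$, where it remains for a time of order $e^{1/\tau}$.

## V. Proof of Lemma 1

### A. A Primer on Trees and Discounted Control

We use the Markov chain tree theorem [10, Ch. 6]: for an irreducible chain $Q$, the stationary probability of $x$ is proportional to the sum, over all $x$-trees, of the product of $Q$ over the edges. There are $m^{m-1}$ rooted trees in total, so we have the following consequence.

> **(T)** If $ae^{-r/\tau}\le Q\le be^{-r/\tau}$ off the diagonal, with $0<a\le b$, then the stationary probability of $x$ is within a factor $(mb/a)^{m-1}$ of $e^{-\Phi_r(x)/\tau}$.

For $\delta\in(0,1/2]$, define
$$f^g_\delta(y,x)=\delta\sum_{t\ge0}(1-\delta)^t\Pr{}^g(s(t)=x\mid s(0)=y),\qquad f_\delta(y,x)=\sup_gf_\delta^g(y,x),$$
where $g$ ranges over compatible games. The continuation of a compatible game after any history is compatible. So is a game that switches from one compatible game to another at a hitting time.

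**Lemma 2.** *Let $\lambda\ge0$, $\delta=\frac12e^{-\lambda/\tau}$ and $C=(4m/\kappa)^{m-1}$. The numbers $\mu_\sigma(x)$, $f^\sigma_\delta(y,x)$ and $f_\delta(y,x)$ are within a factor $C$ of*
$$e^{-\Phi_\sigma(x)/\tau},\qquad e^{-\Phi_\sigma^{y,\lambda}(x)/\tau},\qquad e^{-G_\lambda(y,x)/\tau},$$
*respectively. Moreover, for each $x$ and $\eta>0$, some selection $\sigma$ satisfies $f_\delta^\sigma(y,x)\ge f_\delta(y,x)-\eta$ for all $y$.*

*Proof.* The first estimate follows from (1) and (T).

The vector $f_\delta^\sigma(y,\cdot)$ is stationary for the chain that jumps to $y$ with probability $\delta$ and otherwise follows $P_\sigma$. This chain satisfies (T) for the shortcut resistances, with $a=\kappa/2$ and $b=2$. That gives the second estimate.

The rest is standard dynamic programming [11]. Fix $x$. By the contraction principle there is a solution $\psi$ of
$$\psi(v)=\delta\mathbf 1(v=x)+(1-\delta)\sup_{u\in K_v}\sum_{v'}p_u(v,v')\psi(v').\tag{3}$$
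Iterating (3) shows that $f^g_\delta(\cdot,x)\le\psi$ for every compatible $g$. A selection that attains each supremum to within $\delta\eta$ has $f^\sigma_\delta(\cdot,x)\ge\psi-\eta$. Hence $f_\delta(\cdot,x)=\psi=\sup_\sigma f_\delta^\sigma(\cdot,x)$, and the remaining claims follow. ∎

Below, *taking exponents* means applying $-\tau\ln(\cdot)$, letting $\tau\to0$, and using Lemma 2.

### B. One Time Scale per Profile

**Lemma 3.** *For all $x,y\in A$:*

1. *$G_\lambda(y,x)=G_\infty(x)$ whenever $\lambda\ge L$.*
2. *$G_\lambda(y,x)-G_\lambda(x,x)$ is nonnegative and nonincreasing in $\lambda$.*
3. *$G_\lambda(x,x)$ is nondecreasing in $\lambda$.*
4. *If $0\le\lambda'\le\lambda$, then*
$$G_\lambda(y,x)\ge\min\Big\{G_{\lambda'}(y,x),\ \min_v\,[G_\lambda(y,v)+G_{\lambda'}(v,x)]\Big\}.\tag{4}$$

*Proof.* Let $\delta=\frac12e^{-\lambda/\tau}$, and let $T_x$ be the first time $t\ge0$ with $s(t)=x$.

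1) Under $\sigma^0$, any profile is reached from any other within $n$ steps with probability at least $\kappa^ne^{-L/\tau}$. Expected hitting times are therefore at most $D=n\kappa^{-n}e^{L/\tau}$. Suppose $\lambda>L$ and $\tau$ is small enough that $\delta D\le1/2$. Follow $\sigma^0$ until $v$ is reached, and then switch to a nearly optimal game. Since $(1-\delta)^{T_v}\ge1-\delta T_v$, this gives
$$f_\delta(y,x)\ge\tfrac12f_\delta(v,x)\quad\text{for all }y,v.$$
Stationarity gives $\sum_v\mu_\sigma(v)f^\sigma_\delta(v,x)=\mu_\sigma(x)$. Together with the last claim of Lemma 2, this yields
$$\min_vf_\delta(v,x)\le\sup_\sigma\mu_\sigma(x)\le\max_vf_\delta(v,x).$$
So $f_\delta(y,x)$ is within a factor $2$ of $\sup_\sigma\mu_\sigma(x)$. Take exponents. The case $\lambda=L$ follows by continuity.

2) We have
$$f_\delta(y,x)=\Big(\sup_g\mathbb E_y^g(1-\delta)^{T_x}\Big)f_\delta(x,x).$$
Conditioning on the history at $T_x$ gives "$\le$", and switching games at $T_x$ gives "$\ge$". The first factor is at most $1$ and is nondecreasing in $\lambda$. Take exponents.

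3) Let $T_x^+$ be the first time $t\ge1$ with $s(t)=x$. Renewal at $T_x^+$ gives
$$f_\delta^\sigma(x,x)=\Big(\mathbb E_x^\sigma\sum_{0\le t<T_x^+}(1-\delta)^t\Big)^{-1},$$
which is nonincreasing in $\lambda$. Take the supremum over $\sigma$ and then exponents.

4) As a matrix, $f_\delta^\sigma=\epsilon(\epsilon I+I-P_\sigma)^{-1}$, where $\epsilon=\delta/(1-\delta)$. Define $\delta'$ and $\epsilon'$ from $\lambda'$ in the same way, and put $\xi=\epsilon/\epsilon'\in(0,1]$. The resolvent identity reads
$$f_\delta^\sigma=\xi f_{\delta'}^\sigma+(1-\xi)f_\delta^\sigma f_{\delta'}^\sigma.$$
Taking suprema over $\sigma$ gives $f_\delta(y,x)\le f_{\delta'}(y,x)+\sum_vf_\delta(y,v)f_{\delta'}(v,x)$. Take exponents. ∎

The distance $d$ enters each profile only at its holding scale. The next lemma shows that no other scale does better.

**Lemma 4.** *For all $\lambda\ge0$ and $x,y\in A$, we have $G_\lambda(y,x)\ge d(y,x)$.*

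*Proof.* By Lemma 3(1) we may assume $\lambda\le L$. Fix $y$ and $\lambda$, and induct over the profiles $x$ in increasing order of $G_\lambda(y,x)$.

If $\lambda\le H(x)$, then Lemma 3(2) and $G_{H(x)}(x,x)=0$ give
$$G_\lambda(y,x)\ge G_\lambda(y,x)-G_\lambda(x,x)\ge G_{H(x)}(y,x)\ge d(y,x).$$

Suppose instead that $\lambda>H(x)$. Apply (4) along a sequence of values $\lambda'\in(H(x),\lambda]$ decreasing to $H(x)$. Pass to a subsequence on which the same term attains the minimum. If that term is $G_{\lambda'}(y,x)$, continuity gives $G_\lambda(y,x)\ge G_{H(x)}(y,x)\ge d(y,x)$.

Otherwise there is a fixed $v$ such that, along the subsequence,
$$G_\lambda(y,x)\ge G_\lambda(y,v)+G_{\lambda'}(v,x).$$
By Lemma 3(2) and the definition of $H(x)$, we have $G_{\lambda'}(v,x)\ge G_{\lambda'}(x,x)>0$. Thus $G_\lambda(y,v)<G_\lambda(y,x)$, and the induction hypothesis applies to $v$. In the limit,
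$$G_\lambda(y,x)\ge d(y,v)+G_{H(x)}(v,x)\ge d(y,x).\qquad∎$$

Lemma 3(1), Lemma 4 and the triangle inequality give
$$V(x)\le G_\infty(x),\qquad V(x)\le V(y)+d(y,x)\le V(y)+G_\lambda(y,x).\tag{5}$$

### C. From Time Averages to Fixed Times

*Proof of Lemma 1(1).* Let $l\ge2$ be an integer and put $\lambda=\tau\ln(l/2)$, so that $\delta=1/l$. For $j<l$ we have $(1-1/l)^j\ge1/3$. Hence, for any history $\alpha$ that ends at $y$ at time $t_0$, Lemma 2 gives
$$\sum_{j=0}^{l-1}\Pr(s(t_0+j)=v\mid\alpha)\le3l\,f_{1/l}(y,v)\le3lC\,e^{-G_\lambda(y,v)/\tau}.\tag{6}$$

Let $J$ be the least integer with $2^{J-1}\ge e^{L/\tau}$. Then $1\le J\le2(1+L/\tau)$ and $2^{J+1}<8e^{L/\tau}\le t$. For $k=0,\dots,J$, draw $\theta_k$ uniformly from the $2^k$ times
$$t-2^{k+1}+2,\ \dots,\ t-2^k+1,$$
independently of each other and of the play. Thus $0\le\theta_J<\dots<\theta_0=t$. Put $Y_k=s(\theta_k)$. Let $\mathcal F_k$ be generated by $\theta_J,\dots,\theta_k$ and the play up to time $\theta_k$.

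Let $B=12C$. Apply (6) with $l=2^J$ at the start of the earliest window. There $\lambda\ge L$, so Lemma 3(1) gives
$$\Pr(Y_J=v)\le Be^{-G_\infty(v)/\tau}.\tag{7}$$
For $k\ge1$, the time $\theta_{k-1}$ is uniform on $2^{k-1}$ values, and $0<\theta_{k-1}-\theta_k<2^{k+1}$. So (6) with $l=2^{k+1}$ and Lemma 4 give
$$\Pr(Y_{k-1}=v\mid\mathcal F_k)\le Be^{-d(Y_k,v)/\tau}.\tag{8}$$

Multiplying (8) over all $k$ would lose a factor $B^J$, which is exponential in $1/\tau$. We avoid this by erasing loops. Suppose $Y_0=x$, and set $y_0=Y_J$. While $y_{j-1}\ne x$, let $k_j$ be the smallest index with $Y_{k_j}=y_{j-1}$, and set $y_j=Y_{k_j-1}$. The profiles $y_j$ are distinct. The procedure therefore ends with $y_h=x$ for some $h\le m-1$, and $J\ge k_1>\dots>k_h\ge1$.

It follows that $\{s(t)=x\}$ is covered by at most $m(mJ)^{m-1}$ events of the form
$$\{Y_J=y_0\}\cap\bigcap_{j=1}^h\{Y_{k_j}=y_{j-1},\ Y_{k_j-1}=y_j\},$$
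with deterministic profiles and indices. In such an event, the conditions preceding the $j$th are $\mathcal F_{k_j}$-measurable. Successive conditioning with (7) and (8) bounds its probability by
$$B^{h+1}\exp\Big(-\frac1\tau\Big[G_\infty(y_0)+\sum_{j=1}^hd(y_{j-1},y_j)\Big]\Big)\le B^me^{-V(x)/\tau},$$
where the inequality uses (5). The claim follows with $c_2=m(2m)^{m-1}B^m$. ∎

*Proof of Lemma 1(2).* Choose a countable dense set $\Sigma\subseteq\prod_xK_x$. Concatenate the finite words over $\Sigma$ into one sequence $\sigma(0),\sigma(1),\dots$ in which every finite word occurs infinitely often. Let $g^*$ use the selection $\sigma(t)$ at time $t$. This game does not depend on $\tau$.

Fix $\tau$ and $x$. Any $\sigma\in\Sigma$ has a profile $y_0$ with $\mu_\sigma(y_0)\ge1/m$. For some $t_0$ we then have $P_\sigma^{t_0}(v,y_0)\ge1/(2m)$ for all $v$. Take a shortest path $y_0,\dots,y_h=x$ with $h\le m-1$. Its edge lengths $\ell_j=G_{H(y_j)}(y_{j-1},y_j)$ sum to $d(y_0,x)\le V(x)$.

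Tree costs are continuous in the selection, so there is $\sigma_j\in\Sigma$ with
$$\Phi_{\sigma_j}^{y_{j-1},H(y_j)}(y_j)\le\ell_j+\tau .$$
By Lemma 2, a weighted average over $t$ of $P^t_{\sigma_j}(y_{j-1},y_j)$ is at least $e^{-\ell_j/\tau}/(3C)$. Hence some single $t=t_j$ attains this bound.

Consider the word consisting of $t_0$ copies of $\sigma$, followed by $t_j$ copies of $\sigma_j$ for $j=1,\dots,h$. From any starting profile, it ends at $x$ with probability at least
$$\frac1{2m}(3C)^{-(m-1)}e^{-V(x)/\tau}.$$
This word occurs infinitely often in $g^*$, which proves the claim. ∎

## VI. Proofs of Theorems 2 and 3

### A. A Single Target Profile

*Proof of Theorem 2.* For each selection,
$$\min_{x\ne z}\Phi_\sigma(x)=\max\Big\{0,\ \min_{x\ne z}[\Gamma_\sigma(x)-\Gamma_\sigma(z)]\Big\}.$$
Since $V\le G_\infty$, it follows that $\min_{x\ne z}V(x)\le\max\{\Delta(z),0\}$.

Conversely, stationarity gives $\mu_\sigma(z)f_\delta^\sigma(z,v)\le\mu_\sigma(v)$. Taking exponents,
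$$\Phi_\sigma^{z,\lambda}(v)\ge\Gamma_\sigma(v)-\Gamma_\sigma(z).$$
Thus $G_\lambda(z,v)\ge\Delta(z)$ for all $\lambda$ and all $v\ne z$. Every path from $z$ to $x\ne z$ contains such a pair $(z,v)$, and all lengths are nonnegative. Hence $V(x)\ge d(z,x)\ge\max\{\Delta(z),0\}$. The stability criterion now follows from Theorem 1. ∎

### B. Balanced Weights

Consider a strongly connected directed graph $(A,E)$. Each $x$ has a finite nonempty list of options $u$, and each option gives integer resistances $r_u(x,y)\ge0$ to the edges leaving $x$. This setting covers finite envelopes with integer resistances, with or without shortcuts of integer resistance.

Let $\mathcal P$ be the set of pairs $(x,u)$. For $w:\mathcal P\to\mathbb Z_{\ge0}$, put
$$\rho_w(x,y)=\min_u\,[w(x,u)+r_u(x,y)].\tag{9}$$
Call $w$ *balanced* if every edge $(x,y)$ lies on a directed cycle along which $\rho_w\le\rho_w(x,y)$. With one option per profile, this is max-balancing [13], [14] with the sign reversed.

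**Lemma 5.** *The function $w^*(x,u)=\min\{\Phi_\sigma(x):\sigma_x=u\}$ is balanced, and $w^*\le w$ for every balanced $w$.*

*Proof.* Write $\rho_\sigma(v,v')=\Phi_\sigma(v)+r_\sigma(v,v')$, so that $\rho_{w^*}=\min_\sigma\rho_\sigma$. Fix an edge $(x,y)$ and a selection $\sigma$ that attains this minimum on it. Let $R$ be the set of profiles reachable from $y$ along edges with $\rho_\sigma\le\rho_\sigma(x,y)$.

Consider the chain with off-diagonal entries $e^{-r_\sigma/\tau}/m$. By (T), its stationary flow on each edge has exponent $\rho_\sigma$. If $x\notin R$, the flow into $R$ would exceed the flow out of $R$ for small $\tau$, which is impossible. So $x\in R$. Since $\rho_{w^*}\le\rho_\sigma$, with equality on $(x,y)$, we obtain the required cycle.

Now let $w$ be balanced, and write $\rho=\rho_w$. For each edge $(x,y)$, send $e^{-\rho(x,y)/\tau}$ units of flow around its cycle. The sum is a circulation whose value on each edge lies between $e^{-\rho/\tau}$ and $|E|e^{-\rho/\tau}$. Dividing by $m|E|$ gives the off-diagonal entries of an irreducible doubly stochastic matrix. Its stationary distribution is uniform for every $\tau$. By (T), $\Gamma_\rho$ is therefore a constant, say $\Gamma_0$.

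Fix $(x,u)$ and a minimum $x$-tree for $\rho$. Set $\sigma_x=u$. For $v\ne x$, let $\sigma_v$ attain the minimum in (9) on the tree edge leaving $v$. With $\Omega=\sum_vw(v,\sigma_v)$, this tree shows that
$$\Gamma_\sigma(x)\le\Gamma_0-\Omega+w(x,u).$$
On the other hand, every edge satisfies $r_\sigma(v,v')\ge\rho(v,v')-w(v,\sigma_v)$. So for every root $y$,
$$\Gamma_\sigma(y)\ge\Gamma_0-\Omega+w(y,\sigma_y)\ge\Gamma_0-\Omega.$$
Subtracting gives $w^*(x,u)\le\Phi_\sigma(x)\le w(x,u)$. ∎

### C. The Algorithm

We combine a lifting iteration, of the kind used for energy games [15], with bit scaling [16].

*Proof of Theorem 3.* We begin with case (a).

*Lifting.* Start from an integer function $w$ with $0\le w\le w^*$. If an edge $(x,y)$ violates the balance condition, choose $u$ attaining (9) and increase $w(x,u)$ by one. Violations are found by graph search.

This step preserves $w\le w^*$. Indeed, suppose $w(x,u)=w^*(x,u)$ before the step. Then $\rho_w\le\rho_{w^*}$ with equality on $(x,y)$. The cycle that serves this edge for $w^*$ would then serve it for $w$, a contradiction. By Lemma 5, the iteration stops exactly at $w^*$.

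*Scaling.* Let $w_j^*$ be the function $w^*$ for the resistances $\lfloor r/2^j\rfloor$. It is zero once $2^j$ exceeds every resistance on $E$. By (2) and the formula for $w^*$,
$$|w_j^*-2w_{j+1}^*|\le m-1.$$
Starting from $\max\{0,\,2w_{j+1}^*-(m-1)\}$, lifting therefore reaches $w_j^*$ in at most $2(m-1)|\mathcal P|$ steps. So $w^*$ is computable in polynomial time. Applied to the shortcut resistances, this computes $G_\lambda(y,x)=\min_uw^*(x,u)$. Rational data and rational $\lambda$ are handled by clearing denominators.

*Holding scales.* Rescale so that all finite resistances are integers. Each minimum tree cost with shortcuts is a minimum of functions $a+k\lambda$ from a finite family, where $a,k\in\mathbb Z$ and $0\le k\le m-1$. Whether $G_\lambda(x,x)=0$ depends only on how these functions are ordered at $\lambda$, including ties.

If $H(x)<L$, this ordering changes immediately to the right of $H(x)$. Two functions with different slopes then agree at $H(x)$. Since $L$ is an integer, in all cases $H(x)$ is a multiple of $1/(m-1)!$. By Lemma 3(3), binary search finds it with $O(m\log m+\log(1+L))$ evaluations of $G$. We then compute the lengths $G_{H(x)}(y,x)$, their shortest paths, and $V$. This proves case (a).

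*Intervals.* In case (b), $p_u(x,\cdot)$ is an affine function of the agents' $n$ switching probabilities. Each of these is monotone in that agent's advantage. So the supremum in (3) is attained with every advantage at an endpoint of its interval. Replacing $K_x$ by these at most $2^n=m$ choices leaves $f_\delta$ unchanged. Taking $\sigma^0$ among them, we see that $G_\lambda$ and $V$ are unchanged as well. Case (a) now applies.

*Lower bounds only.* Let $M\ge1$ bound the absolute values of the given lower bounds. In every selection, a switch from $0$ to $1$ has resistance at most $M$. Hence $\Gamma_\sigma(\vec1)\le(m-1)M$.

Cap all advantages of a selection at $mM$. This gives another selection, in which resistances above $mM$ have become $mM$ and the others are unchanged. No minimum $\vec1$-tree uses an altered edge, before or after capping. So $\Gamma_\sigma(\vec1)$ is unchanged, and no $\Gamma_\sigma(x)$ increases. The infimum defining $\Delta(\vec1)$ may thus be restricted to capped selections. Case (b) and Theorem 2 decide whether it is positive. ∎

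## References

[1] B. C. Collins, L. Hines, G. Barboza, and P. N. Brown, "Robust stochastic stability in dynamic and reactive environments," arXiv:2103.13475, 2021.

[2] B. C. Collins, S. Xu, and P. N. Brown, "A coupling approach to analyzing games with dynamic environments," arXiv:2207.06504, 2022.

[3] H. P. Young, "The evolution of conventions," *Econometrica*, vol. 61, 1993.

[4] L. E. Blume, "The statistical mechanics of strategic interaction," *Games and Economic Behavior*, vol. 5, 1993.

[5] D. Okada and O. Tercieux, "Log-linear dynamics and local potential," *Journal of Economic Theory*, vol. 147, pp. 1140–1164, 2012.

[6] P. N. Brown, H. Borowski, and J. R. Marden, "Security against impersonation attacks in distributed systems," arXiv:1711.00609, 2017.

[7] G. de Cooman, F. Hermans, and E. Quaeghebeur, "Imprecise Markov chains and their limit behaviour," arXiv:0801.0980, 2008.

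[8] N. T'Joens and J. De Bock, "Average behaviour in discrete-time imprecise Markov chains: A study of weak ergodicity," arXiv:2102.04793, 2021.

[9] "Lower and upper stationary distributions and the limit behaviour of imprecise Markov chains," arXiv:2612.13469, 2026.

[10] M. I. Freidlin and A. D. Wentzell, *Random Perturbations of Dynamical Systems*. Springer, 1984.

[11] M. L. Puterman, *Markov Decision Processes*. Wiley, 1994.

[12] G. Ellison, "Basins of attraction, long-run stochastic stability, and the speed of step-by-step evolution," *Review of Economic Studies*, vol. 67, 2000.

[13] H. Schneider and M. H. Schneider, "Max-balancing weighted directed graphs and matrix scaling," *Mathematics of Operations Research*, vol. 16, 1991.

[14] U. G. Rothblum, H. Schneider, and M. H. Schneider, "Characterizations of max-balanced flows," *Discrete Applied Mathematics*, vol. 39, pp. 241–261, 1992.

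[15] L. Brim, J. Chaloupka, L. Doyen, R. Gentilini, and J.-F. Raskin, "Faster algorithms for mean-payoff games," *Formal Methods in System Design*, vol. 38, 2011.

[16] H. N. Gabow, "Scaling algorithms for network problems," *Journal of Computer and System Sciences*, vol. 31, 1985.
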